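# A Sharp log–Sobolev Constant for All Matroids

Claude

*Autonomous unpublished manuscript*

We determine the log–Sobolev constant of the down–up bases–exchange walk on an arbitrary matroid, up to a factor that tends to 1 when the ground set is large compared with the rank. Let $r$ be the rank, and let $\kappa$ be the least number such that every independent set $R$ lies in a random basis with probability at least $e^{-\kappa|R|}$. Then the constant lies between $(1-e^{-\kappa/2})/(r\kappa)$ and $1/(r\kappa)$. The same holds for every strongly log–concave distribution on the bases. For example, on the spanning trees of a $d$–regular graph with $n$ vertices, $d\ge3$, the constant has order $1/(n\log d)$. Earlier results give only $\Omega(1/(n\log n))$, even for fixed $d$.

## 1 Introduction

The usual way to sample a basis of a matroid is to run a random walk that exchanges one element at a time. Jerrum and Son [11] showed that for a class of recursively decomposable chains the log–Sobolev constant $\alpha$ is at least half the smallest transition probability. Their principal application was to the balanced matroids of Feder and Mihail [9]: a walk that performs each exchange with probability $p$ has $\alpha\ge p/2$. The method was developed further in [12] and [10].

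Balance is now known to be unnecessary. The central chain in the later work is the *down–up walk*, which deletes a random element and then completes the remaining set to a random basis. For every matroid of rank $r$, Anari, Liu, Oveis Gharan and Vinzant [1] proved that its spectral gap is at least $1/r$. Cryan, Guo and Mousa [6] proved the same for its *modified* log–Sobolev constant. Their entropy contraction, combined with the known constant of the complete graph [7], gives
$$\alpha=\Omega\Big(\frac1{r\log k_{\max}}\Big),\tag{1}$$
where $k_{\max}$ is the size of a largest cocircuit (see also [16]). For the walk with constant transition probability $p$, Ercan [8] obtained $\alpha\ge p$ on all matroids, which is optimal in the worst case.

As far as we know, these are the best general bounds. For a given matroid they can be of the wrong order. This happens already for uniform matroids, where Lee and Yau [13] found the right order by exploiting symmetry.

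In this paper we find the constant of each individual matroid. Write $\pi[R]$ for the probability that a random basis contains $R$, and put
$$\kappa=\max_{R\ne\emptyset\text{ independent}}\ \frac1{|R|}\log\frac1{\pi[R]}.\tag{2}$$
Our main result (Theorem 5.5) is that the down–up walk satisfies
$$\frac{1-e^{-\kappa/2}}{r\kappa}\ \le\ \alpha\ \le\ \frac1{r\kappa}.$$
The upper bound comes from the indicator function of the bases containing a fixed set. The theorem says that no other function does much better. In particular, $1/(r\alpha)$ always lies in $[\kappa,\kappa+2]$. For a loopless matroid on $m$ elements we have $e^{-\kappa/2}\le\sqrt{r/m}$. The two bounds are therefore within a factor $2+\sqrt2$ once $m\ge2r$, and they agree asymptotically as $m/r\to\infty$. We assume neither balance nor symmetry, and the distribution on bases may be any strongly log–concave one.

For a concrete case, take the spanning trees of a square grid with $n$ vertices. The grid has cocircuits of size at least $\sqrt n$, so (1) gives $\alpha=\Omega(1/(n\log n))$. We show that $\alpha=\Theta(1/n)$. For the complete graph we obtain $\alpha\sim1/(n\log n)$. By comparison of Dirichlet forms, we also find the order of the constant for the constant–probability walk of [9, 11] on all matroids with large girth and cogirth. Our results concern matroids, and we do not treat the other recursive chains covered by [11].

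Section 2 fixes definitions and describes the origins of the method. Section 3 introduces the walk and its restrictions. Section 4 proves an inequality of Bochner type, which yields the known bound on the spectral gap. Section 5 proves the main theorem, and Section 6 applies it.

## 2 Functional inequalities and mixing time

Let $M=(\Omega,P)$ be a finite irreducible Markov chain, reversible with respect to $\pi$. For $f:\Omega\to\mathbb R$ set
$$\mathcal E_M(f,f)=\frac12\sum_{x,y}\pi(x)P(x,y)\big(f(x)-f(y)\big)^2,\qquad \mathcal L_\pi(f)=\sum_x\pi(x)f(x)^2\log\frac{f(x)^2}{\mathrm E_\pi[f^2]}.$$
Logarithms are natural and $0\log0=0$. The *spectral gap* and the *log–Sobolev constant* are
$$\lambda_M=\inf_f\frac{\mathcal E_M(f,f)}{\mathrm{Var}_\pi(f)},\qquad\alpha_M=\inf_f\frac{\mathcal E_M(f,f)}{\mathcal L_\pi(f)},$$
where each infimum is over functions with non–zero denominator.

The constant $\alpha_M$ governs hypercontractivity [7]. It also controls the expansion of small sets: started from $\pi$ conditioned on $A$, the chain leaves $A$ in one step with probability at least $\alpha_M\log(1/\pi(A))$. If $P$ has no negative eigenvalue, then all ratios $P^t(x,y)/\pi(y)$ are within $1/e$ of 1 after
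$$O\big(\alpha_M^{-1}\log\log(3/\pi_*)\big)\tag{3}$$
steps, where $\pi_*=\min_x\pi(x)$ [7]. The modified constant does not provide these conclusions. It is well suited to total variation distance, in which the down–up walk is known to mix in $O(r\log r)$ steps [2].

Our proof draws on several earlier ideas. As in [11], we treat a chain together with its restrictions. Combining the Euler–Lagrange equation of an extremal function with a Bochner formula goes back to Rothaus [15]. Salez and Youssef [17] have studied such extremal functions for discrete chains. Discrete Bochner formulae were used to bound spectral gaps in [3], and for down–up walks in [5].

What we add is a maximisation over functions and contractions *simultaneously*, with a penalty $\kappa$ for each contracted element. At a maximiser, the second–order term of the Bochner formula can be bounded in two different ways. Together these bounds force the function to be constant.

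## 3 Down–up walks

From now on $\Omega$ is the set of bases of a matroid of rank $r$, with $|\Omega|\ge2$, and $\pi$ is a strictly positive distribution on $\Omega$. We abbreviate $R\cup\{a\}$ to $R+a$ and $R\setminus\{a\}$ to $R-a$. For an independent set $R$ let
$$\Omega_R=\{x\in\Omega:x\supseteq R\},\qquad\pi[R]=\pi(\Omega_R).$$
The number $\kappa$ is defined by (2), and it is positive because $|\Omega|\ge2$. Bases $x$ and $y$ are *adjacent*, written $x\sim y$, if $|x\cap y|=r-1$. By the exchange axiom, every $\Omega_R$ is connected under adjacency.

The distribution $\pi$ is *strongly log–concave* if the polynomial $\sum_x\pi(x)\prod_{a\in x}z_a$ and all its non–zero partial derivatives, of any order, are log–concave on the positive orthant. For every matroid the uniform distribution has this property, and so does every distribution $\pi(x)\propto\prod_{a\in x}w_a$ with positive weights [1, 4]. We assume throughout that $\pi$ is strongly log–concave. Only the following standard consequence is needed.

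**Lemma 3.1** *Let $J$ be independent with $|J|=r-2$. Draw $X$ from $\pi$ conditioned on $\Omega_J$, and let $(a,b)$ be the two elements of $X\setminus J$ in uniformly random order. If a real function $u$ on the ground set has $\mathrm E[u(a)]=0$, then $\mathrm E[u(a)u(b)]\le0$.*

**Proof.** Differentiating the polynomial in the variables of $J$ gives $\pi[J]\,\mathrm E[z_az_b]$. At $z=\mathbf 1+tu$ this equals $\pi[J]\big(1+t^2\,\mathrm E[u(a)u(b)]\big)$, which must be log–concave near $t=0$. □

The *down–up walk* $M=(\Omega,P)$ moves from $x$ by choosing $a\in x$ uniformly and then drawing the new state from $\pi$ conditioned on $\Omega_{x-a}$. Thus
$$P(x,y)=\frac{\pi(y)}{r\,\pi[x\cap y]}\qquad\text{for }x\sim y.$$
The walk is irreducible and reversible with respect to $\pi$, and its eigenvalues are non–negative.

We need notation for its restrictions. Fix an independent set $R$. For $f,h:\Omega_R\to\mathbb R$ put
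$$\langle f,h\rangle_R=\sum_{x\in\Omega_R}\pi(x)f(x)h(x),\qquad\|f\|_R^2=\langle f,f\rangle_R.$$
Note that we do not divide by $\pi[R]$. For an independent set $I\supseteq R$, let $\bar f(I)=\mathrm E_\pi[f\mid\Omega_I]$.

Sums $\sum_a$ will range over the elements $a\notin R$ for which $R+a$ is independent. For such an $a$, define a function on $\Omega_{R+a}$ by
$$\partial_af(x)=f(x)-\bar f(x-a).$$
Finally, set
$$L_Rf(x)=\sum_{a\in x\setminus R}\partial_af(x),\qquad D_R(f,h)=\langle L_Rf,h\rangle_R,\qquad D_R(f)=D_R(f,f).$$

## 4 Spectral gap of down–up walks

The tool developed in this section is Lemma 4.2. Discarding one of its terms gives the known bound on the spectral gap. That term becomes essential in Section 5. We start with some standard properties of $D_R$.

**Lemma 4.1** *Let $f,h:\Omega_R\to\mathbb R$, and let $\varphi$ be any function on the independent sets $I\supseteq R$ of size $r-1$. Then*
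$$\sum_{x\in\Omega_R}\pi(x)\sum_{a\in x\setminus R}\partial_af(x)\,\varphi(x-a)=0,\tag{4}$$
$$D_R(f)=\sum_a\|\partial_af\|_{R+a}^2\le\sum_{x\in\Omega_R}\pi(x)\sum_{a\in x\setminus R}\big(f(x)-\varphi(x-a)\big)^2,\tag{5}$$
$$D_R(f,h)=\frac12\sum_{\substack{x,y\in\Omega_R\\x\sim y}}\frac{\pi(x)\pi(y)}{\pi[x\cap y]}\big(f(x)-f(y)\big)\big(h(x)-h(y)\big).\tag{6}$$
*In particular $D_\emptyset(f)=r\,\mathcal E_M(f,f)$, and $D_R(f)=0$ only if $f$ is constant.*

**Proof.** Group the pairs $(x,a)$ according to $I=x-a$. On $\Omega_I$ the function $f-\bar f(I)$ has mean zero, which gives (4). The same grouping shows that
$$D_R(f,h)=\sum_I\pi[I]\,\mathrm{Cov}_\pi(f,h\mid\Omega_I).$$
Now (5) holds because the mean minimises the mean square deviation. Equation (6) follows on writing each covariance in terms of two independent samples. The last two assertions follow from (6) and the connectivity of $\Omega_R$. □

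**Lemma 4.2** *For every independent set $R$ and every $f:\Omega_R\to\mathbb R$,*
$$\|L_Rf\|_R^2\ \ge\ D_R(f)+\sum_aD_{R+a}(\partial_af).$$

**Proof.** Below, $(x,a,b)$ ranges over triples with $x\in\Omega_R$ and $a,b$ distinct elements of $x\setminus R$. Expanding the square and using the equality in (5),
$$\|L_Rf\|_R^2=D_R(f)+\sum_{(x,a,b)}\pi(x)\,\partial_af(x)\,\partial_bf(x).$$
Apply the inequality in (5) on $\Omega_{R+a}$ to the function $\partial_af$, with $\varphi(I)=\bar f(I)-\bar f(I-a)$. Summing over $a$ gives
$$\sum_aD_{R+a}(\partial_af)\le\sum_{(x,a,b)}\pi(x)\big(f(x)-\bar f(x-a)-\bar f(x-b)+\bar f(x-a-b)\big)^2.$$

We compare the two sums over triples separately for each value of $J=x-a-b$. After division by $2\pi[J]$, both become expectations over the random triple $(X,a,b)$ of Lemma 3.1. Put
$$F=f(X)-\bar f(J),\qquad u(c)=\bar f(J+c)-\bar f(J),$$
with $u(c)=0$ for elements $c$ that cannot occur in $X\setminus J$. Then $\mathrm E[F\mid a]=u(a)$, $\mathrm E[F\mid b]=u(b)$ and $\mathrm E[u(a)]=0$. With $\sigma=\mathrm E[u(a)^2]$ and $\gamma=\mathrm E[u(a)u(b)]$, the two expectations are
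$$\mathrm E\big[(F-u(b))(F-u(a))\big]=\mathrm E[F^2]-2\sigma+\gamma,$$
$$\mathrm E\big[(F-u(a)-u(b))^2\big]=\mathrm E[F^2]-2\sigma+2\gamma.$$
Lemma 3.1 gives $\gamma\le0$, so the first is at least the second. □

**Theorem 4.3** ([1]) *The down–up walk has $\lambda_M\ge1/r$.*

**Proof.** We have $L_\emptyset=r(\mathrm{Id}-P)$. Applying Lemma 4.2 to an eigenfunction with eigenvalue $r\lambda_M>0$ gives $(r\lambda_M)^2\ge r\lambda_M$. □

## 5 log–Sobolev constant of down–up walks

Fix a number
$$C>\frac{\kappa}{1-e^{-\kappa/2}}.\tag{7}$$
We want to show that $\mathcal L_\pi(h)\le C\,D_\emptyset(h)$ for all $h$. For an independent set $R$ and a non–zero function $h:\Omega_R\to\mathbb R$, define
$$\mathcal L_R(h)=\sum_{x\in\Omega_R}\pi(x)h(x)^2\log\frac{h(x)^2}{\|h\|_R^2},\qquad\Phi(R,h)=\frac{\mathcal L_R(h)-C\,D_R(h)}{\|h\|_R^2}-\kappa|R|.$$
The desired inequality is $\Phi(\emptyset,\cdot)\le0$. We shall prove that $\Phi\le0$ everywhere.

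There are finitely many sets $R$, and $\Phi(R,\cdot)$ is continuous and invariant under scaling. Hence $\Phi$ attains its maximum. By (6), replacing $h$ by $|h|$ does not decrease $\Phi$. **For the rest of this section, $(R,f)$ is a maximiser of $\Phi$ with $f\ge0$ and $\|f\|_R=1$.** Put
$$c=\mathcal L_R(f)-C\,D_R(f)=\Phi(R,f)+\kappa|R|.$$

The first step is the Euler–Lagrange equation.

**Lemma 5.1** *The function $f$ is strictly positive on $\Omega_R$, and*
$$C\,L_Rf=fV,\qquad\text{where }V=\log f^2-c.$$

**Proof.** Suppose that $f$ has a zero. By connectivity there are adjacent $x,y\in\Omega_R$ with $f(x)=0<f(y)$, and then $L_Rf(x)<0$. Add $\varepsilon\mathbf 1_{\{x\}}$ to $f$. This changes $D_R$ by $2\varepsilon\pi(x)L_Rf(x)+O(\varepsilon^2)$. It changes the squared norm by $O(\varepsilon^2)$ and $\mathcal L_R$ by $O(\varepsilon^2\log(1/\varepsilon))$. So $\Phi$ increases for small $\varepsilon>0$, a contradiction.

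Thus $f$ is a positive maximiser of $\langle h^2,\log h^2\rangle_R-C\,D_R(h)$ on the unit sphere. By (6), $L_R$ is self–adjoint. The Lagrange condition therefore says that $f\log f^2-C\,L_Rf$ is a multiple of $f$. Taking the inner product with $f$ shows that the multiplier is $c$. □

Since $f$ is positive, we may define
$$s_a(x)=\frac{\bar f(x-a)}{f(x)}>0\qquad(x\in\Omega_{R+a}),$$
so that $\partial_af=(1-s_a)f$. The next lemma gives two lower bounds on $D_{R+a}$. The first uses maximality with respect to the set $R$ and is useful when $s_a$ is small. The second covers the remaining case.

**Lemma 5.2** *Let $a\notin R$ with $R+a$ independent. For every $h:\Omega_{R+a}\to\mathbb R$,*
$$\langle h^2,V\rangle_{R+a}-C\,D_{R+a}(h)\ \le\ \min\Big\{\kappa\,\|h\|_{R+a}^2,\ \ C\,\langle h^2,1-s_a\rangle_{R+a}\Big\}.$$

**Proof.** The case $h=0$ is trivial, so by scaling assume $\|h\|_{R+a}=1$. The inequality $\Phi(R+a,h)\le\Phi(R,f)$ reads
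$$\mathcal L_{R+a}(h)-C\,D_{R+a}(h)\le c+\kappa.$$
By Jensen's inequality,
$$\langle h^2,\log f^2\rangle_{R+a}-\mathcal L_{R+a}(h)=\sum_{x:\,h(x)\ne0}\pi(x)h(x)^2\log\frac{f(x)^2}{h(x)^2}\le\log\|f\|_{R+a}^2\le0.$$
Adding these two inequalities and subtracting $c$ gives the first bound.

For the second we use the classical ground–state identity. With $v=h/f$,
$$\big(h(x)-h(y)\big)^2-\big(f(x)-f(y)\big)\Big(\frac{h(x)^2}{f(x)}-\frac{h(y)^2}{f(y)}\Big)=f(x)f(y)\big(v(x)-v(y)\big)^2\ge0.$$
Together with (6) this gives
$$D_{R+a}(h)\ge D_{R+a}(f,h^2/f)=\big\langle h^2,(L_{R+a}f)/f\big\rangle_{R+a}.$$
On $\Omega_{R+a}$ we have $L_{R+a}f=L_Rf-\partial_af$. By Lemma 5.1, therefore,
$$C\,(L_{R+a}f)/f=V-C(1-s_a),$$
and the second bound follows. □

We now evaluate the left–hand side of Lemma 4.2 at the maximiser. For $s>0$ let
$$\psi(s)=\frac{2s\log s}{s-1},\qquad\psi(1)=2.$$

**Lemma 5.3**
$$C\,\|L_Rf\|_R^2=\sum_a\big\langle(\partial_af)^2,\ V+\psi(s_a)\big\rangle_{R+a}.$$

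**Proof.** By Lemma 5.1 the left–hand side equals
$$\langle L_Rf,fV\rangle_R=\sum_{x\in\Omega_R}\pi(x)\sum_{a\in x\setminus R}\partial_af(x)\,f(x)V(x).$$
Let $\varphi(I)=\bar f(I)\big(\log\bar f(I)^2-c\big)$. By (4), the sum is unchanged if $f(x)V(x)$ is replaced by $f(x)V(x)-\varphi(x-a)$. Writing $f(x)=\partial_af(x)+\bar f(x-a)$, we find
$$f(x)V(x)-\varphi(x-a)=\partial_af(x)\,V(x)-2\bar f(x-a)\log s_a(x).$$
Finally,
$$-2\bar f(x-a)\log s_a(x)=f(x)\big(1-s_a(x)\big)\psi(s_a(x))=\partial_af(x)\,\psi(s_a(x)),$$
which proves the claim. □

**Lemma 5.4** *On $(0,\infty)$ the function $\psi$ is increasing and concave, and $\psi(s)/s$ is decreasing.*

**Proof.** All three properties can be read off from the integrand in
$$\psi(s)=2\int_0^\infty\frac{s}{s+t}\,\frac{dt}{1+t}.\qquad\square$$

These lemmas combine to give the main result.

**Theorem 5.5** *Let $\pi$ be a strongly log–concave distribution on the bases of a matroid of rank $r$ with at least two bases, for instance the uniform distribution. Let $\kappa$ be given by (2). Then the down–up walk $M$ satisfies*
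$$\frac{1-e^{-\kappa/2}}{r\kappa}\ \le\ \alpha_M\ \le\ \frac1{r\kappa}.$$
*In particular, $\kappa\le1/(r\alpha_M)\le\kappa+2$.*

**Proof.** *Lower bound.* We claim that the maximiser $f$ is constant. Suppose not, so that $D_R(f)>0$. Lemmas 4.2 and 5.3 give
$$C\,D_R(f)\le\sum_a\big\langle(\partial_af)^2,\psi(s_a)\big\rangle_{R+a}+\sum_a\Big(\big\langle(\partial_af)^2,V\big\rangle_{R+a}-C\,D_{R+a}(\partial_af)\Big).$$
By (5), the numbers $\pi(x)(\partial_af(x))^2/D_R(f)$ form a probability distribution on the pairs $(x,a)$ with $x\in\Omega_R$ and $a\in x\setminus R$. Let $s>0$ be the mean of $s_a(x)$ under this distribution.

Divide the inequality by $D_R(f)$. Bound the first sum using the concavity of $\psi$, and the second using Lemma 5.2 with $h=\partial_af$. The result is
$$C\le\psi(s)+\min\{\kappa,\ C(1-s)\}.\tag{8}$$
Let $s_0=e^{-\kappa/2}$, so that $\psi(s_0)=\kappa s_0/(1-s_0)$. If $s\le s_0$, the first term of the minimum and Lemma 5.4 give
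$$C\le\psi(s_0)+\kappa=\frac\kappa{1-s_0}.$$
If $s\ge s_0$, the second term gives $Cs\le\psi(s)$, and by Lemma 5.4
$$C\le\frac{\psi(s)}s\le\frac{\psi(s_0)}{s_0}=\frac\kappa{1-s_0}.$$
Both conclusions contradict (7), so $f$ is constant.

It follows that $f^2=1/\pi[R]$, and by the definition of $\kappa$,
$$\max\Phi=\log\frac1{\pi[R]}-\kappa|R|\le0.$$
Hence $\Phi(\emptyset,h)\le0$ for every non–zero $h$. That is, $\mathcal L_\pi(h)\le Cr\,\mathcal E_M(h,h)$. Now let $C$ decrease to $\kappa/(1-e^{-\kappa/2})$.

*Upper bound.* Let $S$ attain the maximum in (2), and let $h$ be the indicator function of $\Omega_S$. Then
$$\mathcal L_\pi(h)=\pi[S]\log\frac1{\pi[S]}=\kappa|S|\,\pi[S].$$
For $x\in\Omega_S$ we have $\partial_ah(x)=0$ when $a\in x\setminus S$, and $\partial_ah(x)\le1$ when $a\in S$. So
$$r\,\mathcal E_M(h,h)=\langle L_\emptyset h,h\rangle_\emptyset\le|S|\,\pi[S],$$
and $\alpha_M\le1/(r\kappa)$.

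The last assertion follows from $\kappa/(1-e^{-\kappa/2})=\kappa+\kappa/(e^{\kappa/2}-1)\le\kappa+2$. □

**Remark:** The upper bound was obtained from an indicator function. So the optimal constant in the small–set expansion inequality of Section 2 lies between the same two bounds.

**Remark:** Some error term is necessary. For the uniform distribution in rank one on $m\ge3$ elements, $\kappa=\log m$ and $\alpha_M=(m-2)/(m\log(m-1))$ by [7, Theorem A.1]. Thus $r\kappa\alpha_M=1-(2+o(1))e^{-\kappa}$. We do not know whether $e^{-\kappa/2}$ can be replaced by $O(e^{-\kappa})$ in general. At the other extreme, the ratio of our two bounds is unbounded as $\kappa\to0$. By (9) below, this can happen only when the rank is almost equal to the number of non–loop elements.

## 6 Application

In this section $\pi$ is uniform, and the matroid is loopless with $m$ elements. Theorem 5.5 reduces the log–Sobolev constant to a counting problem. We first estimate $\kappa$ and then draw conclusions for particular walks.

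### 6.1 Inclusion probabilities

The probabilities $\pi[\{a\}]$ sum to $r$, so one of them is at most $r/m$. Hence, whether or not $\pi$ is uniform,
$$\kappa\ge\log(m/r).\tag{9}$$
Here are two upper bounds. The *girth* of a matroid is the size of a smallest circuit.

**Lemma 6.1**

1. *For the spanning trees of a connected graph of maximum degree $\Delta$, we have $\kappa\le\log\Delta$.*
2. *For a matroid of girth $g$, we have $\kappa\le\dfrac r{g-1}\Big(1+\log\dfrac mr\Big)$.*

**Proof.** 1. Let $a$ be a non–loop edge at a vertex $v$ of degree at most $\Delta$. Given a spanning tree that avoids $a$, add $a$ and delete the other edge at $v$ on the resulting cycle. This map is at most $(\Delta-1)$–to–one. So $a$ lies in a random spanning tree with probability at least $1/\Delta$.

Now let $R$ be a forest. Root its components and list its edges outwards from the roots. Each edge then has an endpoint that meets no earlier edge, and this endpoint keeps its degree when the earlier edges are contracted. Multiplying conditional probabilities gives $\pi[R]\ge\Delta^{-|R|}$.

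2. Let $|R|=i\le g-2$ and $a\notin R$, and put $q=\pi[R+a]/\pi[R]$. In a basis $x\supseteq R$ that avoids $a$, at least $g-1-i$ elements of $x\setminus R$ can be exchanged for $a$. A basis containing $a$ has at most $m-r$ neighbours that avoid $a$. Double counting gives
$$(1-q)(g-1-i)\le q(m-r).$$
Since $g-1\le r$, it follows that $q\ge(g-1-i)/m$. So for $1\le|R|=j\le g-1$,
$$\pi[R]\ge\frac{(g-1)(g-2)\cdots(g-j)}{m^j}\ge\Big(\frac{g-1}{em}\Big)^j.$$
With $t=r/(g-1)\ge1$, this yields
$$\frac1j\log\frac1{\pi[R]}\le1+\log t+\log\frac mr\le t\Big(1+\log\frac mr\Big).$$
For independent sets with $|R|\ge g$, the same bound follows from $\pi[R]\ge\binom mr^{-1}\ge(r/em)^r$. □

Single elements do not suffice to estimate $\kappa$. Every edge of the complete bipartite graph $K_{2,t}$ lies in more than half of the spanning trees. However, the two edges at a vertex of degree two lie together in only a fraction $1/t$ of them, so $\kappa\ge\frac12\log t$.

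### 6.2 log–Sobolev constant of bases–exchange walks

Let $M_p$ be the walk considered in [9, 11], in which $P(x,y)=p$ for all $x\sim y$. The usual choice is $p=1/(mr)$. For an independent set $I$ of size $r-1$, the number $|\Omega_I|$ is the size of a cocircuit. Let $k_{\min}$ and $k_{\max}$ be the smallest and largest values of $|\Omega_{x\cap y}|$ over adjacent bases $x,y$.

**Corollary 6.2** *For every matroid with at least two bases,*
$$\frac{p\,k_{\min}\,(1-e^{-\kappa/2})}{\kappa}\ \le\ \alpha_{M_p}\ \le\ \frac{p\,k_{\max}}\kappa.$$
*The same bounds hold with $\kappa$, $k_{\min}$ and $k_{\max}$ computed in the dual matroid.*

**Proof.** Since $\pi(y)/\pi[x\cap y]=1/|\Omega_{x\cap y}|$, equation (6) gives
$$p\,k_{\min}D_\emptyset(f)\le\mathcal E_{M_p}(f,f)\le p\,k_{\max}D_\emptyset(f).$$
Apply Theorem 5.5. Taking complements of bases identifies $M_p$ with the corresponding walk on the dual. □

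When the matroid has both small circuits and small cocircuits, the universal bound $\alpha_{M_p}\ge p$ of [8] may be the better one. Example 6.4 shows that otherwise the gain can be a factor of order $m$.

**Example 6.3** *Spanning trees:*

Let $G$ be a connected graph with $n$ vertices, $m\ge n$ edges and maximum degree $\Delta$. The function $(1-e^{-\kappa/2})/\kappa$ is decreasing. Hence Theorem 5.5, (9) and Lemma 6.1 give, for the down–up walk,
$$\frac{1-\Delta^{-1/2}}{(n-1)\log\Delta}\ \le\ \alpha_M\ \le\ \frac1{(n-1)\log\frac m{n-1}}.$$
For $d$–regular graphs with $d\ge3$ this is $\alpha_M=\Theta(1/(n\log d))$, and the ratio of the two sides tends to 1 as $d\to\infty$. For the square grid it is $\Theta(1/n)$, which improves (1) by a factor $\log n$. By (3), on any graph of bounded degree $O(n\log n)$ steps bring the probability of every spanning tree within a constant factor of its stationary value.

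For the complete graph $K_n$, $n\ge3$, we can compute $\kappa$ exactly. A spanning forest $R$ whose components have $n_1,\dots,n_j$ vertices lies in $n^{j-2}\prod_in_i$ spanning trees [14]. Therefore
$$\frac1{|R|}\log\frac1{\pi[R]}=\log n-\frac{\sum_i\log n_i}{\sum_i(n_i-1)}.$$
Since $(\log t)/(t-1)$ is decreasing, this is largest when $R$ is a spanning tree. So $r\kappa=(n-2)\log n$, and
$$\frac{1-\sqrt{2/n}}{(n-2)\log n}\ \le\ \alpha_M\ \le\ \frac1{(n-2)\log n}.$$

**Example 6.4** *Matroids of large girth and cogirth:*

Fix $\delta>0$. Suppose that $m\ge2r$, that every circuit has at least $\delta r+1$ elements, and that every cocircuit has at least $\delta m$ elements. The matroid need not be balanced. Uniform matroids are examples, as are the matroids of linear codes whose distance and dual distance are both linear in the length.

By (9) and Lemma 6.1, $\kappa=\Theta_\delta(\log(m/r))$. For $p=1/(mr)$, Corollary 6.2 gives
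$$\alpha_{M_p}=\Theta_\delta\Big(\frac1{r\log(m/r)}\Big).$$
This extends the estimate of Lee and Yau [13] from uniform matroids to the whole class. When $m=2r$ the constant is $\Theta_\delta(1/r)$. In that case the bounds $p/2$ of [11] and $p$ of [8] are of order $1/r^2$, and the argument behind (1) gives order $1/(r\log r)$.
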